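\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Flow Duality for Categorical Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow duality theorem of Haxholli states that position-wise argmax turns a continuous convex interpolant, running from a symmetric source to a one-hot target, into a discrete convex interpolant with uniform source. This paper gives a shorter proof of the full theorem. We compute only the probability of seeing a token other than the target. Such a token must be the source token, and by symmetry its probability does not depend on the labels. Normalization then gives the joint law of the source, target and intermediate sequences, from which the theorem can be read off. The argument needs no auxiliary lemmas, uses symmetry once, and treats equal and distinct endpoint tokens together. It also yields the known source coefficients from a single integral.
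\end{abstract}

\section{Introduction}

A generative model for token sequences can interpolate between noise and data in two ways. Discrete flow matching replaces noise tokens by data tokens at random \citep{campbell2024,gat2024}. Continuous flow matching moves along line segments in Euclidean space \citep{lipman2023}, with the data encoded as one-hot vectors \citep{lee2026}.

The argmax map links the two. \citet{sahoo2025} established this for the marginals of Gaussian diffusion. \citet[Theorem~3.4]{haxholli2026} proved it for convex interpolants conditioned on both endpoint sequences, allowing general permutation-invariant product sources and an arbitrary discrete coupling kernel. To our knowledge, that paper contains the only previous proof of the general statement. The proof is elementary but has several stages. Three lemmas give measurability, uniformity of the discrete source, and conditional independence across positions. A case analysis then determines when the target coordinate takes the lead, and a further symmetry argument shows that the resulting coefficient is the same for all token pairs.

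We obtain the same theorem from one computation, by looking at the tokens that are \emph{not} the target. Interpolation favors only the target coordinate, so any other coordinate that leads at time $t$ already led at time $0$. The probability of this event is therefore already a joint probability for the two times, and no conditioning is needed to find it. Its value at $t=0$ gives the uniform source, and its decay gives the interpolation coefficient. The target receives whatever mass is left.

Section~2 fixes notation and reviews related arguments. Section~3 states the theorem, compares the two proofs, and recovers the source coefficients. The complete proof is in Appendix~\ref{app:main} and relies on none of the cited results.

\section{Background and Notation}

\subsection{Discrete Flow Matching}

Let $V\ge2$ and $[V]=\{1,\dots,V\}$. Sequences are written $x=(x^1,\dots,x^L)\in[V]^L$, and $\delta_a(w)$ equals $1$ if $w=a$ and $0$ otherwise. Given endpoints $x_0$ and $x_1$, the discrete convex interpolant of \citet{gat2024} draws the positions independently, position $i$ having law $(1-k_t)\delta_{x_0^i}+k_t\delta_{x_1^i}$. The coefficient $k_t$ rises from $0$ to $1$.

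\subsection{Continuous Flows}\label{sec:setup}

For $u\in\mathbb R^V$, let $\argmax u$ be the smallest index of a largest entry. Finitely many comparisons of coordinates determine it, so it is a Borel function. On $\mathbb R^{LV}=(\mathbb R^V)^L$ it acts block by block. Write $e_1,\dots,e_V$ for the standard basis of $\mathbb R^V$.

Take a random source $Z_0=(Z_0^1,\dots,Z_0^L)\in\mathbb R^{LV}$ and a random target $X_1\in[V]^L$, encoded by $Z_1^i=e_{X_1^i}$. For a nondecreasing $\tilde k:[0,1]\to[0,1]$ with $\tilde k_0=0$ and $\tilde k_1=1$, put
\[
Z_t=(1-\tilde k_t)Z_0+\tilde k_tZ_1,\qquad
X_t=\argmax Z_t,\qquad
c_t=\frac{\tilde k_t}{1-\tilde k_t}\in[0,\infty].
\]
At $t=1$ this returns the given $X_1$. We write $p_t$ for the law of $X_t$, which is the argmax pushforward of the law of $Z_t$. The conditional law of $X_t$ given $(X_0,X_1)$ is $p_{t|0,1}$, and its $i$-th marginal is $p^i_{t|0,1}$.

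\subsection{Diffusion Duality and Related Arguments}

\citet{sahoo2025} express their Gaussian coefficient through the probability that the clean token wins, with the remaining mass shared equally among the other tokens. We use normalization in the opposite direction, and on the joint law of two times. \citet[Appendix~B]{chen2026} describe the shared-noise Gaussian argmax path as jumping at most once, between the clean token and a uniform rival, and identify it with a shared-Gumbel path.

The fact that raising one score cannot make a different alternative win is well known. It underlies that one-jump description and the reduction to two candidate tokens in \citet{haxholli2026}. It also appears in transition probabilities for random utility models \citep{depalma2011} and in the counterfactual stability of Gumbel-max models \citep{oberst2019}. Our contribution is the shorter route from this fact to the full theorem.

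\section{Duality}

\subsection{The Joint Law of the Projected Interpolant}

The hypotheses are those of \citet{haxholli2026}.
\begin{enumerate}
\item[(A1)] The blocks $Z_0^1,\dots,Z_0^L$ are independent.
\item[(A2)] The law of each block is invariant under permutations of its coordinates.
\item[(A3)] Each block $U=Z_0^i$ satisfies $\PP(U_a-U_b=c_t)=0$ whenever $a\ne b$ and $\tilde k_t<1$. In particular, taking $t=0$, it almost surely has no ties.
\item[(A4)] For some probability kernel $\pi$ on $[V]^L$, we have $\PP(X_1=x_1\mid Z_0)=\pi(x_1\mid X_0)$.
\end{enumerate}
Items (i)--(v) below are the conclusions of Theorem~3.4 of that paper. We derive them from the identity stated first.

\begin{theorem}[Flow duality]\label{thm:main}
Under \textup{(A1)--(A4)} there are numbers $k_t^i\in[0,1]$, depending only on $\tilde k_t$ and the law of $Z_0^i$, such that for all $t\in[0,1]$ and $x_0,x_1,x\in[V]^L$,
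\begin{equation}\label{eq:joint}
\PP(X_0=x_0,\,X_1=x_1,\,X_t=x)
=\frac{\pi(x_1\mid x_0)}{V^L}
\prod_{i=1}^L\Big[(1-k_t^i)\,\delta_{x_0^i}(x^i)+k_t^i\,\delta_{x_1^i}(x^i)\Big].
\end{equation}
The law of $(X_0,X_1)$ is $\bar\pi(x_0,x_1)=V^{-L}\pi(x_1\mid x_0)$, and the following hold, with $(x_0,x_1)$ ranging over its support in \textup{(iii)--(v)}.
\begin{enumerate}
\item[(i)] $p_0$ is the uniform law on $[V]^L$.
\item[(ii)] $p_1=q$, where $q(x_1)=V^{-L}\sum_{x_0}\pi(x_1\mid x_0)$.
\item[(iii)] $p_{t|0,1}(x\mid x_0,x_1)=\prod_i p^i_{t|0,1}(x^i\mid x_0^i,x_1^i)$.
\item[(iv)] $p_t(x)=\sum_{x_0,x_1}p_{t|0,1}(x\mid x_0,x_1)\,\bar\pi(x_0,x_1)$.
\item[(v)] $p^i_{t|0,1}(\cdot\mid x_0^i,x_1^i)=(1-k_t^i)\delta_{x_0^i}+k_t^i\delta_{x_1^i}$. With $U=Z_0^i$ and any $a\ne b$,
\begin{equation}\label{eq:coeff}
k_t^i=\PP(U_a-U_b\le c_t\mid\argmax U=a).
\end{equation}
The coefficient is nondecreasing in $t$, with $k_0^i=0$ and $k_1^i=1$. Identically distributed blocks have the same coefficient.
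\end{enumerate}
\end{theorem}

The proof rests on one family of events. For a block $U$, tokens $w\ne b$ and $c\in[0,\infty]$, let
\begin{equation}\label{eq:event}
E_{wb}(c)=\{\,U_w>U_j\text{ for all }j\ne w,\ \text{ and }\ U_w>U_b+c\,\}.
\end{equation}
In words, $w$ leads, and it keeps the lead when coordinate $b$ is raised by $c$. We show that $k_t^i=1-V\,\PP(E_{wb}(c_t))$.

\begin{remark}[Steps that are no longer needed]
Four parts of the proof in \citet[Appendix~A]{haxholli2026} drop out.
\begin{itemize}
\item \emph{The uniform-source lemma.} That proof has one permutation argument for the source, and another for the numerator and denominator of a pair-dependent coefficient. Here symmetry is applied once, to \eqref{eq:event}, and uniformity is the case $c=0$.
\item \emph{The factorization lemma.} That proof identifies the law of $Z_0$ given both endpoints and carries conditional independence through to $X_t$. Here we multiply unconditional probabilities of independent events.
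\item \emph{The analysis of when the target wins.} Its probability is fixed by normalization.
\item \emph{The split between equal and distinct endpoint tokens.} One identity, \eqref{eq:one} below, covers both.
\end{itemize}
\end{remark}

\begin{remark}[How much symmetry is needed]\label{rem:exact}
Assume only (A1), (A3) and (A4). Then there are coefficients for which \eqref{eq:joint} holds for every kernel $\pi$ if and only if, for each block and each $t$, the probability $\PP(E_{wb}(c_t))$ is the same for all $w\ne b$. For instance, invariance under any group that is transitive on ordered pairs of distinct tokens can replace (A2). See Appendix~\ref{app:exact}.
\end{remark}

\subsection{Source-dependent coefficients}\label{sec:coeff}

The same events give the coefficient directly. If a block has i.i.d.\ coordinates with continuous distribution function $F$, then
\begin{equation}\label{eq:iid}
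1-k_t=V\int F(m-c_t)\,F(m)^{V-2}\,dF(m).
\end{equation}
Appendix~\ref{app:coeff} derives this formula and recovers the three coefficients of \citet{haxholli2026}:
\begin{center}
\begin{tabular}{ll}
\toprule
Coordinate law & $k_t$\\
\midrule
Standard Gaussian & $1-V\int\Phi(m-c_t)\Phi(m)^{V-2}\varphi(m)\,dm$\\[2pt]
Uniform on an interval of width $\epsilon$ & $(Vr-r^V)/(V-1)$, where $r=\min\{c_t/\epsilon,1\}$\\[2pt]
$\beta^{-1}-\mathrm{Exp}(\beta)$ & $1-e^{-\beta c_t}$\\
\bottomrule
\end{tabular}
\end{center}
Here $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$.

\section{Conclusion}

At each position, flow duality is governed by the probability that a given non-target token still leads. Symmetry makes this probability independent of the labels, normalization supplies the mass of the target, and independence extends the formula to sequences. The same probability identifies the sources for which the duality holds and gives their coefficients.

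\appendix
\section{Duality Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix a position $i$ and write $U=Z_0^i$. Let
\[
Y_t^i(b)=\argmax\big((1-\tilde k_t)U+\tilde k_te_b\big)
\]
be the token seen at time $t$ when the target is $b$. For $w\ne b$, the events \eqref{eq:event} satisfy, up to null sets,
\begin{equation}\label{eq:nest}
\{Y_t^i(b)=w\}=E_{wb}(c_t)\subseteq E_{wb}(0)=\{X_0^i=w\}.
\end{equation}
Indeed, if $\tilde k_t<1$, then $Y_t^i(b)=\argmax(U+c_te_b)$. This vector almost surely has no ties by (A3), and since $c_t\ge0$, the event $E_{wb}(c_t)$ says exactly that its entry $w$ exceeds all the others. If $\tilde k_t=1$, the first two events are empty. The last equality is the first one at $t=0$.

By (A2), $h(c):=\PP(E_{wb}(c))$ does not depend on the pair $w\ne b$. By \eqref{eq:nest}, each of the $V$ values of $X_0^i$ has probability $h(0)$, so $h(0)=1/V$. Set $k_t^i=1-Vh(c_t)$. Then for all $a,b,w\in[V]$,
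\begin{equation}\label{eq:one}
\PP\big(X_0^i=a,\ Y_t^i(b)=w\big)=\frac1V\Big[(1-k_t^i)\,\delta_a(w)+k_t^i\,\delta_b(w)\Big].
\end{equation}
For $w\ne b$, both sides equal $h(c_t)\delta_a(w)$, by \eqref{eq:nest}. Both sides sum to $1/V$ over $w$, so they also agree at $w=b$.

On the event $X_1=x_1$ we have $X_t^i=Y_t^i(x_1^i)$, and the pair $(X_0^i,Y_t^i(x_1^i))$ is a function of $Z_0^i$ alone. Hence (A4) and then (A1) give
\begin{align*}
\PP(X_0=x_0,\,X_1=x_1,\,X_t=x)
&=\pi(x_1\mid x_0)\,\PP\big(X_0^i=x_0^i,\ Y_t^i(x_1^i)=x^i\text{ for all }i\big)\\
&=\pi(x_1\mid x_0)\prod_{i=1}^L\PP\big(X_0^i=x_0^i,\ Y_t^i(x_1^i)=x^i\big).
\end{align*}
Substituting \eqref{eq:one} proves \eqref{eq:joint}.

Summing \eqref{eq:joint} over $x$ shows that $(X_0,X_1)$ has law $\bar\pi$, whose marginals give (i) and (ii). Dividing \eqref{eq:joint} by $\bar\pi$ gives (iii) and the mixture in (v), and summing it over $x_0,x_1$ gives (iv). By \eqref{eq:event} and \eqref{eq:nest}, $Vh(c_t)=\PP(U_a-U_b>c_t\mid X_0^i=a)$ for $a\ne b$, which is \eqref{eq:coeff}. Finally, $h$ depends only on the law of $U$ and is nonincreasing from $h(0)=1/V$ to $h(\infty)=0$, while $c_t$ is nondecreasing from $0$ to $\infty$. This gives the remaining properties of $k_t^i$.
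\end{proof}

\subsection{Proof of Remark \ref{rem:exact}}\label{app:exact}

\begin{proof}
The proof above needs (A2) only to make $\PP(E_{wb}(c_t))$ independent of $(w,b)$, so the condition is sufficient. Conversely, suppose that \eqref{eq:joint} holds for the kernel $\pi\equiv V^{-L}$. Then $X_1$ is uniform and independent of $Z_0$. Since \eqref{eq:nest} uses no symmetry, for all $w\ne b$ we get
\[
\PP(E_{wb}(c_t))=\PP(Y_t^i(b)=w)=\PP(X_t^i=w\mid X_1^i=b)=\frac{1-k_t^i}{V},
\]
where the last step takes marginals in \eqref{eq:joint}.
\end{proof}

\section{Source coefficient derivations}\label{app:coeff}

Let the coordinates of $U$ be i.i.d.\ with continuous distribution function $F$. Then (A2) holds, and so does (A3), because a difference of independent atomless variables is atomless. Given $U_w=m$, the event $E_{wb}(c)$ requires $U_b<m-c$ and the other $V-2$ coordinates to lie below $m$. Thus $h(c)=\int F(m-c)F(m)^{V-2}\,dF(m)$, which gives \eqref{eq:iid}.

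\paragraph{Gaussian source.} Substitute $F=\Phi$ in \eqref{eq:iid}.

\paragraph{Bounded uniform source.} Rescale the interval to $[0,1]$ and put $r=\min\{c_t/\epsilon,1\}$. Then
\[
1-k_t=V\int_r^1(m-r)\,m^{V-2}\,dm
=1-r^V-\frac{V(r-r^V)}{V-1}
=1-\frac{Vr-r^V}{V-1}.
\]

\paragraph{Centered negative-exponential source.} On the support $m\le\beta^{-1}$ we have $F(m)=e^{\beta m-1}$, so $F(m-c)=e^{-\beta c}F(m)$. Hence $h(c)=e^{-\beta c}h(0)$ and $k_t=1-e^{-\beta c_t}$.

\end{document}
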